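# When Repackaging Can Be Ruled Out: Order-Optimal Data Budgets for Certifying Skill beyond a Scalar Baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecast may track an outcome only because both respond to one baseline. We determine, up to absolute constants, the data needed to certify a rank association $\varepsilon\le2^{-9}$ after full adjustment for a scalar baseline. Of $J$ i.i.d. baseline observations, $N$ include the forecast, and $n$ of those include the outcome. The certificate must be valid at level $\alpha\le1/20$ whenever the forecast's conditional mean rank has variation at most $k$. It must have power when both conditional mean ranks have variation at most $\sqrt N$. This is possible exactly when

$$\min\Big\{n\varepsilon^2,\ \frac{\varepsilon^3}{k}\,N(n+N\varepsilon^2)\min(1,J\varepsilon/k)^3\Big\}$$

is at least of order $\log(1/\alpha)$. An explicit certificate attains this boundary without fitted means or category masses. At fixed $\varepsilon$ and $\alpha$, the number of complete observations needed grows as $k^{4/5}$, or as $k^{1/2}$ if the baseline law is known. For an unknown baseline law, the exponent $4/5$ also governs testing each fixed regular forecast with positive association against deterministic repackagings with $k$ monotone pieces.

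## I. Introduction

A tree ensemble trained only on last week's sales can rise and fall thousands of times as those sales increase. It knows nothing beyond its input, yet in a small sample it can look unrelated to that input. An auditor who wants to credit a forecast with new information must exclude this explanation.

Ni, Medda and Okhrati [1] certify rank association after adjusting for declared categories. Their aggregate certificate uses fitted means and exact category masses, and it charges a worst-case allowance for each category that validation misses. They leave full baseline adjustment conditional on known means or a separately justified bias bound. How much data does any valid certificate need for that target?

*The cost of a certificate.* We count outcomes, forecasts and baseline references separately, and limit repackaging through the variation $k$ of the forecast's conditional mean rank. Theorem 1 gives matching necessary and sufficient budgets for small associations under i.i.d. sampling, with power required at laws whose conditional means have moderate variation. The cost is sublinear in $k$. The certificate measures neighbor correlations at two reference densities and uses their difference to bound confounding at finer scales.

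*Imitating a genuine forecast.* Theorem 2 replaces a forecast by a $k$-piece function of an atomless baseline and keeps the joint law of forecast and outcome. Under a regularity condition, samples listed in baseline order cannot reveal the replacement until their size is of order $k^{4/5}$. This applies to every nondegenerate Gaussian law, and to a perfect forecast of an outcome independent of the baseline.

## II. Related Work

Conditional independence cannot be tested without restrictions [2]. Binning and local permutation methods rely on smoothness [3], [4], and Hore et al. use stochastic monotonicity [5]. Higher-order estimators reduce fitting bias and benefit from knowledge of the covariate law [6]. Sizing a confidence set through an estimated quadratic functional is also an established idea [7]. Here we allow more oscillations than observations, under an arbitrary baseline law.

The closest result is due to Diakonikolas, Kane and Nikishkin [8]. Testing equality of two distributions against a discrepancy $\varepsilon$ on $k$ intervals takes order $\max\{k^{4/5}\varepsilon^{-6/5},k^{1/2}\varepsilon^{-2}\}$ samples. Our equal-budget exponent is their first one. We borrow their adjacent-pair statistic, their use of cells that reveal nothing until they hold three points, and their Ramsey reduction. Our contributions are a confidence bound for the adjusted association, which avoids their second term, and the three-budget boundary with its dependence on $\alpha$. Adjacent pairs also underlie Chatterjee's coefficient [9], and [10] treats unequal samples on discrete domains.

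For a continuous perfect forecast independent of the baseline, our imitation is the shelf shuffle [11]. Chen and Ottolini found its threshold of $n^{5/4}$ shelves [12]. Theorem 2 extends the indistinguishability side to general laws. Random sequences that disclose only order, as in Lemma 3, appear in [13].

## III. Methodology

### A. Target and available information

Let $V,W,Z$ be a real forecast, outcome and baseline, with any training held fixed. Put $a(v,v')=\mathbf 1\{v'<v\}+\frac12\mathbf 1\{v'=v\}$. For an independent copy $V'$, let $R_V=\mathbb E[a(V,V')\mid V]$ and $m_V(z)=\mathbb E[R_V\mid Z=z]$. Define $R_W,m_W$ likewise. The fully adjusted rank target of [1] is

$$\theta=\mathbb E[(R_V-m_V(Z))(R_W-m_W(Z))].$$

For $k\ge1$, let $\mathcal P_k$ contain the laws for which $m_V$ has a version with total variation at most $k$. This restricts neither the outcome nor the law of $Z$, and ties are allowed.

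A *$k$-piece repackaging* is a law with $V=f(Z)$, where $f$ is monotone on each of $k$ disjoint intervals that together contain $Z$ almost surely. It has $\theta=0$ and belongs to $\mathcal P_{2k}$.

The data are $J$ i.i.d. triples. All show $Z$, the first $N$ show $V$, and the first $n$ show $W$, where $1\le n\le N\le J$. We allow $J=\infty$, which represents a known baseline law.

### B. Necessary and sufficient budgets

Define

$$\mathcal I=\min\Big\{n\varepsilon^2,\ \frac{\varepsilon^3}{k}\,N(n+N\varepsilon^2)\min(1,J\varepsilon/k)^3\Big\}.\tag{1}$$

**Theorem 1 (Certification boundary).** There are absolute constants $c,C>0$ such that the following hold for all budgets, all $k\ge1$ and $0<\alpha\le1/20$.

(a) Let $0<\varepsilon\le1$ and $\mathcal I\ge C\log(1/\alpha)$. The bound $L$ in (3), tuned by (4), satisfies $\Pr(L>\theta)\le\alpha$ throughout $\mathcal P_k$. If $m_V$ and $m_W$ both have variation at most $\sqrt N$, then
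$$\Pr(L\ge\theta-\varepsilon/2)\ge1-2\alpha.$$

(b) Let $0<\varepsilon\le2^{-9}$. Suppose a test has level $\alpha$ for the null $\theta\le0$ within $\mathcal P_k$. Suppose it has power at least $1/2$ whenever $V,W$ are fair signs with correlation $16\varepsilon$ and $Z$ is atomless and independent of them. Then $\mathcal I\ge c\log(1/\alpha)$.

The alternatives in (b) have $\theta=\varepsilon$ and constant conditional means, so (a) covers them. Part (b) applies to every test, including randomized tests that use raw values.

### C. A certificate from two reference densities

Break baseline ties independently at random. The resulting population percentile $U$ is uniform, and $Z=F_Z^{-1}(U)$. For $X\in\{V,W\}$, set $f_X(u)=m_X(F_Z^{-1}(u))-\frac12$ on $(0,1)$ and $f_X=0$ elsewhere. Inner products are in $L^2(\mathbb R)$.

Assume $n\ge5$, and write $n'=\lfloor n/5\rfloor$, $N'=\lfloor N/5\rfloor$ and $J'=\lfloor J/5\rfloor$. Divide the observations into consecutive groups of five. The distinct-reference score

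$$S=\frac1{n'}\sum_{i\le n'}\big(a(V_{i1},V_{i2})-\tfrac12\big)\big(a(W_{i1},W_{i3})-\tfrac12\big)$$

has mean $\theta+\langle f_V,f_W\rangle$. It remains to bound this inner product from above.

*Neighbor products.* Group $i$ supplies up to three items:

- an $A$-record at $Z_{i1}$, whose $X$-mark is $a(X_{i1},X_{i2})-\frac12$;
- a $B$-record at $Z_{i3}$, whose $X$-mark is $a(X_{i3},X_{i4})-\frac12$;
- an unmarked separator at $Z_{i5}$.

We use $V$-marks for $i\le N'$, $W$-marks for $i\le n'$ and separators for $i\le J'$. Put $\nu_V=N'/8$, $\nu_W=n'/8$ and $\mu=N'/4$. Fix a finite $\lambda\in[2\mu,J'/2]$.

For $X,Y\in\{V,W\}$ and $t\in\{\mu,\lambda\}$, draw independent Poisson counts with means $\nu_X$, $\nu_Y$ and $t-\nu_X-\nu_Y$. Take that many $X$-marked $A$-records, $Y$-marked $B$-records and separators, respectively. Sort them by baseline. Let $T$ sum the mark products over adjacent pairs consisting of one $A$-record and one $B$-record. With $x=\log(6/\alpha)$, set

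$$\widehat C_t^{XY}=\frac{tT}{2\nu_X\nu_Y},\qquad r_t^{XY}=\sqrt{\frac{2tx}{\nu_X\nu_Y}}+\frac{tx}{2\nu_X\nu_Y}.$$

Let $\mathcal K_t$ denote convolution with $(t/2)e^{-t|u|}$.

**Lemma 1 (Neighbor products).** With unlimited supplies of records and separators, $\mathbb E\widehat C_t^{XY}=\langle f_X,\mathcal K_tf_Y\rangle$. Each one-sided deviation from this mean exceeds $r_t^{XY}$ with probability at most $e^{-x}$.

Density $\lambda$ directly resolves percentile distances of order $1/\lambda$. The next inequality reaches any finer distance $1/\Lambda$.

**Lemma 2 (Extrapolation).** For $\Lambda\ge\lambda$, put
$$\rho=\frac{\Lambda^2-\mu^2}{\lambda^2-\mu^2},\qquad H_X=\langle f_X,(\mathcal K_\lambda-\mathcal K_\mu)f_X\rangle.$$
Then $H_X\ge0$, and every law in $\mathcal P_k$ satisfies

$$\big|\langle f_V,f_W\rangle-\langle f_V,\mathcal K_\mu f_W\rangle\big|\le\sqrt{\rho H_V\min\{\tfrac14,\rho H_W\}}+\frac{k+1}{2\Lambda}.\tag{2}$$

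*Observable bound.* Put $\widehat H_X=(\widehat C_\lambda^{XX}-\widehat C_\mu^{XX}+r_\lambda^{XX}+r_\mu^{XX})_+$ and

$$L=S-\sqrt{\frac{x}{8n'}}-\widehat C_\mu^{VW}-r_\mu^{VW}-\sqrt{\rho\widehat H_V\min\{\tfrac14,\rho\widehat H_W\}}-\frac{k+1}{2\Lambda}.\tag{3}$$

The score and the five neighbor statistics may reuse the same data. If any Poisson count exceeds its supply, return $L=-\infty$.

**Proposition 1 (Finite-sample validity).** For every law in $\mathcal P_k$, with probability at least $1-\alpha$, we have $L\le\theta$ simultaneously for all $\Lambda\ge\lambda$.

Theorem 1(a) uses

$$\Lambda=\max\{2\mu,4(k+1)/\varepsilon\},\qquad\lambda=\min\{\Lambda,J'/2\}.\tag{4}$$

## IV. Constructions

### A. Can a deterministic repackaging imitate a given forecast?

Theorem 1(b) uses one family of alternatives and the whole null $\theta\le0$. We now start from a general law and imitate it by an exact function of the baseline.

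Let $Z$ be atomless, and let $P_u$ be the law of $(V,W)$ given $U=u$. Divide $(0,1)$ into $B$ equal blocks. Define the *drift* $\beta(B)$ as the infimum of $\sum_b\beta_b$ over $\beta_b\in[0,1]$ and probability laws $\Gamma_b$ such that
$$P_u\ge(1-\beta_b)\Gamma_b\quad\text{for almost every }u\text{ in block }b.$$

To build the imitation, divide $(0,1)$ into equal cells. Keep each observation's cell and its pair $(V,W)$. Let $\zeta$ be the randomized percentile of $V$ under its law within that cell. Move the observation to relative position $\zeta/2$ or $1-\zeta/2$ in the cell, by a fair coin.

The new $U$ is still uniform. The forecast is now a function of it that rises and then falls in each cell.

**Theorem 2 (Deterministic imitation).** For every law with atomless $Z$ and all integers $n\ge1$ and $k\ge2n$, there is a $k$-piece repackaging with the same law of $(V,W)$, the same law of $Z$, and the following property. If $n$ sampled pairs $(V,W)$ are listed in baseline order, the total variation distance between their two laws satisfies

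$$d_{\rm TV}^2\le C\Big(\frac{n^5}{k^4}+\frac{n\beta(n)}k\Big),$$

where $C$ is absolute.

### B. One exponent for every regular law

Call a law *regular* if $Z$ is atomless, $m_V$ and $m_W$ have finite variation, and $\beta(B)=O(B^{1/4})$.

**Corollary 1 (Cost for a fixed forecast).** Fix $0<\alpha\le1/20$ and a regular law with $\theta>0$. Let $n_*(k)$ be the least number of complete observations for which some test has:

- level $\alpha$ on all $k$-piece repackagings;
- power at least $1/2$ on $(V,W,h(U))$ for every strictly increasing $h$.

Then $n_*(k)\asymp k^{4/5}$ as $k\to\infty$, with constants depending on the law and $\alpha$.

The maps $h$ express that the baseline distribution is unknown.

Any pair independent of an atomless baseline is regular, because its drift is zero. Nondegenerate Gaussian triples are regular too. Their conditional mean ranks are monotone. Their conditional densities are log-concave in $z$, so on $[z_1,z_2]$ they dominate the minimum of the two endpoint densities. That minimum has mass $1-O(z_2-z_1)$. Taking $\beta_b=1$ on the two end blocks gives $\beta(B)=O(1+\sqrt{\log B})$. Positive partial correlation gives $\theta>0$.

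## V. Results and Analysis

### A. What additional references save

Table I solves (1) for the main sampling designs.

**Table I. Necessary and sufficient orders in Theorem 1, for fixed $\alpha$ and $\varepsilon\le2^{-9}$.**

| Design | Budget | Order |
|---|---|---|
| $n=N=J$ | $n$ | $\varepsilon^{-2}+k^{4/5}\varepsilon^{-6/5}$ |
| $n=N\le J$ | $n$ | $\varepsilon^{-2}+k^{1/2}\varepsilon^{-3/2}+k^2\varepsilon^{-3}J^{-3/2}$ |
| $n=N$, $J=\infty$ | $n$ | $\varepsilon^{-2}+k^{1/2}\varepsilon^{-3/2}$ |
| $n\asymp\varepsilon^{-2}$, $N=J$ | $N$ | $\varepsilon^{-2}+\min\{k/\varepsilon,\ k^{4/5}\varepsilon^{-8/5}\}$ |
| $n\asymp\varepsilon^{-2}$, $J=\infty$ | $N$ | $\varepsilon^{-2}+\min\{k/\varepsilon,\ k^{1/2}\varepsilon^{-5/2}\}$ |

When $n=N$ and $k\ge1/\varepsilon$, order $k/\varepsilon$ baseline references are necessary and sufficient to match exact knowledge of the baseline law. Baseline references alone leave an outcome cost that grows with $k$. Enough forecasts without outcomes remove that growth.

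### B. Comparison with the category certificate

Take $k$ equally likely categories independent of $(V,W)$, with $\theta>0$ fixed. The aggregate allowance in [1, Lemma 1] assigns a corner bound to each category missing from either validation stream.

For any fits $f,g\in[0,1]$, that corner bound is at least $(\frac12-f)(\frac12-g)+\frac14$. It therefore exceeds the category's true bias by at least $1/4$. A category seen in both streams understates its bias by at most $5/4$.

With at most $2k/9$ validation pairs, at most one ninth of the categories appear in both streams. The allowance then exceeds the true bias by at least
$$\tfrac89\cdot\tfrac14-\tfrac19\cdot\tfrac54=\tfrac1{12}\ge\theta.$$
That certificate thus has power at most $\alpha$, whatever its training and evaluation budgets.

Every law with $k$ ordered categories belongs to $\mathcal P_k$. Our certificate succeeds in this example with $O(k^{4/5})$ observations and no masses. With exact masses, separators can be simulated, and $O(k^{1/2})$ observations suffice. The latter order is familiar from second-order statistics with a known design.

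## VI. Conclusion

Under a variation bound on the forecast's conditional mean rank, a regular forecast can be certified with far fewer observations than the permitted number of oscillations. Equation (1) gives the trade-off among outcomes, forecasts and baseline references up to constants.

*Limitations.* We assume i.i.d. observations, a scalar baseline and a declared $k$. Constants are not optimized, and we report no empirical study. Power is proved for conditional means with variation at most $\sqrt N$. The lower bounds use atomless baselines and let the outcome oscillate under the null, so observed categories or outcome smoothness may allow smaller budgets. The sharp dependence on $\varepsilon$ concerns the null $\theta\le0$. For deterministic repackagings we determine only the order in $k$.

## Appendix: Proofs

Throughout, $\lesssim$ hides an absolute constant.

### Proof of Lemma 1

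The percentiles form a Poisson process of intensity $t$ with independent types. Points at $u,u'$ are adjacent with probability $e^{-t|u-u'|}$. Hence
$$\mathbb ET=\nu_X\nu_Y\iint f_X(u)f_Y(u')e^{-t|u-u'|}\,du\,du',$$
which gives the mean.

We first recall a standard bound. If inserting a point changes a function $G$ of the positions by at most $b\le1$, then
$$\log\mathbb Ee^{G-\mathbb EG}\le tb^2.\tag{5}$$
To see this, replace the process by $D$ independent slots, each holding a uniform point with probability $t/D$. Each Doob martingale increment is the centered version of a variable bounded by $b$ that vanishes when its slot is empty. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ bounds its conditional exponential moment by $e^{tb^2/D}$. Multiply and let $D\to\infty$. Dominated convergence applies, since $M$ points have probability at most $t^M/M!$ and $|G-G(\emptyset)|\le bM$.

Put $q=2\nu_X\nu_Y/t^2\le1/2$ and condition on the $M$ positions. Each adjacent contribution to $T$ is bounded by $1/4$ and is nonzero with probability at most $q$. The odd-indexed contributions are independent, as are the even-indexed ones. Let $F$ be the conditional mean of $T$. For $|s|\le2$, Cauchy–Schwarz and the same exponential inequality give
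$$\mathbb E[e^{sT}\mid\text{positions}]\le e^G,\qquad G=sF+s^2qM/8.$$

An insertion affects at most three terms of $F$, each bounded by $q/4$. So (5) applies with $b=|s|q$, and
$$\log\mathbb Ee^{s(T-\mathbb ET)}\le s^2qt/8+s^2q^2t\le s^2qt.$$
Taking $|s|=\min\{2,\sqrt{x/(qt)}\}$ bounds each tail beyond $2\sqrt{qtx}+x$ by $e^{-x}$. Divide by $qt$. ∎

### Proof of Lemma 2

The Fourier multiplier of $\mathcal K_t$ is $t^2/(t^2+\omega^2)$. That of $\mathcal K_\Lambda-\mathcal K_\mu$ is therefore
$$\frac{(\Lambda^2-\mu^2)\omega^2}{(\Lambda^2+\omega^2)(\mu^2+\omega^2)}.$$
It lies in $[0,1]$ and is at most $\rho$ times the multiplier of $\mathcal K_\lambda-\mathcal K_\mu$. Since $\|f_W\|_2^2\le1/4$, Cauchy–Schwarz bounds $|\langle f_V,(\mathcal K_\Lambda-\mathcal K_\mu)f_W\rangle|$ by the square root in (2).

If $m_X$ has variation at most $v$, then $f_X$ has variation at most $v+1$. Thus $\|f_X(\cdot+s)-f_X\|_1\le(v+1)|s|$. Averaging over the kernel and using $|f_Y|\le1/2$ gives
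$$|\langle f_X-\mathcal K_tf_X,f_Y\rangle|\le\frac{v+1}{2t}.\tag{6}$$
Apply this with $X=V$, $Y=W$, $v=k$ and $t=\Lambda$. ∎

### Proof of Proposition 1

Extend the data to an unlimited, fully observed i.i.d. sequence. This can only increase $L$. Hoeffding's inequality [14] gives $S\le\mathbb ES+\sqrt{x/(8n')}$ except with probability $e^{-x}$.

Five one-sided applications of Lemma 1 give $\widehat C_\mu^{VW}+r_\mu^{VW}\ge\langle f_V,\mathcal K_\mu f_W\rangle$, $\widehat H_V\ge H_V$ and $\widehat H_W\ge H_W$. The total failure probability is at most $6e^{-x}=\alpha$, and none of these events involves $\Lambda$. Apply (2). ∎

### Proof of Theorem 1(a)

Validity is Proposition 1. Put $\eta=x/\mathcal I\le2/C$, so that $x\le\eta n\varepsilon^2$.

Each of the fifteen Poisson means is at most half its supply, and each supply is at least $n'$. By a Chernoff bound, some supply is exceeded with probability at most $15e^{-n'/6}$. This is at most $\alpha$ for large $C$. The six deviation bounds opposite to those in Proposition 1 fail with total probability at most $\alpha$. Work outside these events.

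By (6) with $v=\sqrt N$, the quantities $H_V$, $H_W$ and $|\langle f_V-\mathcal K_\mu f_V,f_W\rangle|$ are all $\lesssim N^{-1/2}$. Also $r_\mu^{VW}\lesssim\sqrt{x/n}$. The first four terms of (3) therefore sum to at least $\theta-O(\sqrt\eta\,\varepsilon)$.

We have $\widehat H_X\le H_X+4r_\lambda^{XX}$, $N\lesssim\lambda$ and $\rho\le\frac43(\Lambda/\lambda)^2$. With $\tau=(\Lambda/\lambda)^2\sqrt{\lambda x}$, these give
$$\rho\widehat H_V\lesssim\frac\tau N+\frac{\tau^2}{N^2},\qquad\min\{\tfrac14,\rho\widehat H_W\}\lesssim\min\{1,\tau/n\}.\tag{7}$$

If $\Lambda=2\mu$, then $\lambda=\Lambda$ and $\tau^2\le Nx\le\eta\varepsilon^2Nn$. Otherwise $\Lambda\le8k/\varepsilon$ and
$$\tau^2=x\Lambda\max\{1,2\Lambda/J'\}^3\lesssim\frac{xk/\varepsilon}{\min(1,J\varepsilon/k)^3}.$$
In both cases (1) gives $\tau^2\lesssim\eta\varepsilon^2N(n+N\varepsilon^2)$. In particular, $\tau\lesssim N$.

If $n\ge N\varepsilon^2$, the product of the two quantities in (7) is $\lesssim\tau^2/(Nn)\lesssim\eta\varepsilon^2$. Otherwise it is $\lesssim\tau/N\lesssim\sqrt\eta\,\varepsilon^2$. Finally, $(k+1)/(2\Lambda)\le\varepsilon/8$. Hence
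$$L\ge\theta-\varepsilon/8-O(\eta^{1/4}\varepsilon)\ge\theta-\varepsilon/2$$
for large $C$. ∎

### Reduction to baseline order

**Lemma 3.** Fix a finite $J$, a test and $\delta>0$. There are a random strictly increasing $h:(0,1)\to\mathbb R$ and a second test, which uses baselines only through their order, with the following property. For every law of $(V,W,U)$ with uniform $U$, the second test's rejection probability is within $\delta$ of the first test's on $(V,W,h(U))$, averaged over $h$.

*Proof.* Fix an integer $D\ge J$ and $\delta'>0$. Let $I$ range over the $J$-subsets of $\{1,\dots,D\}$, and fix one of them, $I_0$.

Consider a zero-sum game. The minimizer picks integers $1\le z_1<\dots<z_D\le D'$. The maximizer picks $[0,1]$-valued functions $\psi_I$ on the $J$-subsets of $\{1,\dots,D'\}$. The payoff is $\sum_I\{\psi_I(z_I)-\psi_I(z_{I_0})\}$.

Given $\psi$, color each $J$-subset by its vector of values, rounded down to mesh $\delta'/\binom DJ$. The number of colors does not depend on $D'$ or $\psi$. For large $D'$, Ramsey's theorem supplies a $D$-set whose $J$-subsets all have one color. Its payoff is at most $\delta'$. The payoff is linear in $\psi$, so the minimax theorem gives a random $z$ with
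$$\sum_Id_{\rm TV}(z_I,z_{I_0})\le\delta'.$$

Take independent $g_j\sim\mathcal N(0,\sigma^2)$ and define
$$h\Big(\frac{j-1+s}D\Big)=z_j+\operatorname{logit}^{-1}(\operatorname{logit}s+g_j),\qquad0<s<1,$$
with value $z_j+1$ at $s=1$. This map is strictly increasing.

Except with probability $J^2/D$, the sampled $U_i$ occupy distinct intervals. Given such a sample, the sorted values $h(U_i)$ have integer parts $z_I$ for some $I$. Their fractional parts are independent of $z$, and their law is within $\sum_i|\operatorname{logit}s_i|/\sigma$ of the law obtained when every $s_i=1/2$.

Since $\mathbb E|\operatorname{logit}s_i|\le2$, the conditional law of the sorted values is on average within $J^2/D+\delta'+2J/\sigma$ of one fixed law. Make this sum at most $\delta$. The second test draws values from that fixed law, assigns them in baseline order and runs the first test. ∎

Such maps preserve atomlessness, $\theta$, the variation of conditional means and the number of monotone pieces.

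### Proof of Theorem 1(b)

Put $\kappa=16\varepsilon\le1/32$ and $\ell=\log(1/\alpha)$. Let $P$ be the stated alternative with uniform baseline. A fair sign has $R_V=\frac12+V/4$, so $P$ has $\theta=\varepsilon$. For any two data laws, Cauchy–Schwarz gives
$$P(\text{reject})^2\le Q(\text{reject})\{1+\chi^2(P\Vert Q)\}.\tag{8}$$

*Outcome budget.* Let $Q$ have correlation zero. Then (8) gives $1/4\le\alpha(1+\kappa^2)^n$, so $n\kappa^2\ge\ell/2$. This bounds the first entry of (1).

Put $K_*=k/(16\kappa)=k/(256\varepsilon)$. If $N\ge K_*$, the second entry is at least $256^{-4}n\varepsilon^2$, and we are done. Assume $N<K_*$. Then $k>16\kappa n\ge8\ell/\kappa\ge256\ell$.

*A random null.* Set
$$\gamma=\max\{\sqrt{n/N},32\kappa\}\le1,\qquad p=32\kappa/\gamma\le1.$$
Divide $(0,1)$ into $K$ equal cells, with $K\in[K_*/2,K_*]$ chosen below. Independently give each cell a value $0,1,-1$ with probabilities $1-p,p/2,p/2$. Let $\xi(u)$ equal this value on the cell's left half and its negative on the right half. For $v,w=\pm1$, define
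$$\Pr(V=v,W=w\mid U=u)=\tfrac14\Big\{1+\kappa vw+\xi(u)\frac{\gamma v+w}4\Big\}.$$

For every realization of $\xi$, both signs are marginally fair. If $K_+$ cells are nonzero, then $m_V=\frac12+\gamma\xi/16$ has variation at most $\gamma K_+/4$, and
$$16\,\theta=\kappa-\frac{\gamma K_+}{16K}.$$
When $Kp/2\le K_+\le2Kp$, the law thus lies in $\mathcal P_k$ and has $\theta\le0$. Since $Kp\ge k$, this event fails with probability at most $2e^{-k/8}\le\alpha/4$. Let $Q$ be the data law averaged over $\xi$.

*Two experiments.* Replace the data by independent Poisson samples of complete, forecast-and-baseline, and baseline-only observations, with means $8n$, $8N$ and $8J$. Run the test on random subsamples of the required sizes, and accept if a sample is too small. The latter event has probability at most $6e^{-4}$. We distinguish two cases.

1. If $J\le K_*$, first apply Lemma 3 with $\delta=\alpha/8$. Use $J$ blocks of $D=\lfloor K_*/J\rfloor$ cells, so $K=JD$. Reveal each block's count and its ordered types and signs, but no positions. This information suffices to run the order-based test.
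2. If $J>K_*$, take $K=\lfloor K_*\rfloor\ge N$ and let each cell be a block. Reveal all positions. Omit the baseline-only sample, which the test can simulate because $Z=U$ under both laws.

In either case the power is at least $0.435$, and $Q(\text{reject})\le3\alpha/2$. Blocks are independent under both laws, so (8) gives
$$\sum_{\rm blocks}\chi^2_{\rm block}\ge\log\frac1{8\alpha}\ge\frac\ell4.\tag{9}$$

*One block.* Call an observation's type and visible signs its mark. Under $P$, marks are i.i.d. with some law $\pi$, independently of positions. Given $\xi$, a null mark at $u$ has $\pi$-density $1+\xi(u)\varphi$. On the three types, $\varphi$ equals
$$\frac{\gamma v+w}{4(1+\kappa vw)},\qquad\frac{\gamma v}4,\qquad0.$$
Thus $\mathbb E_\pi\varphi=0$ and $|\varphi|\le2/3$. Let $n_{\rm tot}$ be $n+N+J$ in case 1 and $n+N$ in case 2. Then
$$d:=\mathbb E_\pi\varphi^2\le\min\{1,2\gamma^2N/n_{\rm tot}\}.$$

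For a block with $M$ points $u_1<\dots<u_M$ and marks $o_i$, the likelihood ratio $dQ/dP$ is
$$\mathcal L=\sum_{I\subseteq\{1,\dots,M\}}c_I\prod_{i\in I}\varphi(o_i),\qquad c_I=\mathbb E\prod_{i\in I}\xi(u_i).$$
The expectation is over $\xi$ and any hidden positions. The products are orthogonal, $c_I=0$ for singletons, and $\mathcal L\ge3^{-M}$. Hence the conditional divergence satisfies
$$\mathbb E_P\frac{(\mathcal L-1)^2}{\mathcal L}\le6^Md^2\max_{|I|\ge2}c_I^2,\tag{10}$$
and it vanishes for $M<2$. At any fixed positions, $|c_I|\le p$ for nonempty $I$.

In case 1, condition on the cell counts. The expectation defining $c_I$ factors over cells. If no cell holds three or more points, any cell meeting $I$ contributes zero. With one index from $I$, this follows from sign symmetry. With two, it follows because $\xi$ integrates to zero on the cell. Some cell holds three or more points with probability at most $M^3/D^2$, so $|c_I|\le pM^3/D^2$. As $M$ is Poisson with mean at most $24$, (10) gives
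$$\sum\chi^2_{\rm block}\lesssim\frac{Jp^2d^2}{D^4}\lesssim\frac{p^2\gamma^4N^2J^3}{K^4}.$$

In case 2, $M$ has mean $s=8n_{\rm tot}/K\le16$, and $\mathbb E[6^M\mathbf 1\{M\ge2\}]\lesssim s^2$. Therefore
$$\sum\chi^2_{\rm block}\lesssim Kp^2d^2s^2\lesssim\frac{p^2\gamma^4N^2}K.$$

Finally, $p^2\gamma^4N^2=(32\kappa)^2\gamma^2N^2\lesssim\varepsilon^2N(n+N\varepsilon^2)$ and $K\asymp k/\varepsilon$. In both cases the sum is at most a constant times the second entry of (1). Combine this with (9). ∎

### Proof of Theorem 2

Use $n$ blocks, each with $D=\lfloor k/(2n)\rfloor\ge k/(4n)$ cells. The construction in Section IV-A has $2nD\le k$ pieces. Setting $Z=F_Z^{-1}(U)$ restores the baseline law.

Take a Poisson sample of mean $8n$ and reveal the block counts. We bound $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ between the original and the imitation in block $b$, given its count $M$.

Write $P_u=(1-\beta_b)\Gamma_b+\beta_b\Gamma'_u$, and flag each draw from the second component. Keep and reveal the flags under both laws. They are independent of the cell labels. The integral splits according to whether any point is flagged.

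*Some point is flagged.* The construction couples the two samples with identical cells, pairs and flags. Their ordered lists can differ only if two points share a cell. This part of $\mathsf H^2$ is at most
$$2\cdot M\beta_b\cdot\binom M2\frac1D\le\frac{\beta_bM^3}D.$$

*No point is flagged.* The original ordered list has law $\Gamma_b^{\otimes M}$. In the imitation, a cell with $j$ points lists $j$ i.i.d. draws from $\Gamma_b$ in an order that may depend on them. Its density relative to $\Gamma_b^{\otimes j}$ is therefore at most $j!$. For $j\le2$ the density is one, since flipping both coins reverses the order of a pair.

The cell counts $(j_1,\dots,j_D)$ have probability $M!/(D^M\prod_cj_c!)$. At most $D\binom{D+M-4}{M-3}$ count vectors have an entry of three or more. For $3\le M\le D$, the density $\mathcal L$ of the whole list thus satisfies
$$|\mathcal L-1|\le\frac{M!}{D^M}\,D\binom{D+M-4}{M-3}\le\frac{M^32^M}{D^2}.$$
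This part of $\mathsf H^2$ is then at most $M^64^M/D^4$. It is zero for $M\le2$, and at most $2\le2M^4/D^4$ for $M>D$.

Average over $M\sim\mathrm{Poisson}(8)$ and add over the independent blocks. Taking the infimum over the decompositions gives
$$d_{\rm TV}^2\le\mathsf H^2\lesssim n/D^4+\beta(n)/D.$$
With probability at least $1/2$, the same under both laws, there are at least $n$ points. A uniformly chosen subsequence of length $n$ then has the fixed-sample law. Passing to it at most doubles the bound on $d_{\rm TV}$. ∎

### Proof of Corollary 1

For the upper bound, apply Theorem 1(a) on $\mathcal P_{2k}$ with $\varepsilon=\theta$ and $n=N=J=\lceil C'k^{4/5}\rceil$. For large $k$, both variations are at most $\sqrt n$, and
$$\mathcal I\ge\min\{n\theta^2,\ \theta^6n^5/(2k)^4\}.$$
This exceeds $C\log(1/\alpha)$ when $C'$ is large.

For the lower bound, let $n\le c'k^{4/5}$ with $c'\le1/2$. Theorem 2 and regularity give $d_{\rm TV}^2=O(c'^5+c'^{5/4})$. By Lemma 3, a test with the stated level and power would force $d_{\rm TV}\ge1/2-\alpha$. This is impossible for small $c'$. ∎

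## References

[1] P. Ni, F. Medda and R. Okhrati, "When a high score is an illusion: Certifying genuine versus repackaged forecasting skill," arXiv:2609.19223, 2026.

[2] R. D. Shah and J. Peters, "The hardness of conditional independence testing and the generalised covariance measure," *Ann. Statist.*, vol. 48, 2020.

[3] M. Neykov, S. Balakrishnan and L. Wasserman, "Minimax optimal conditional independence testing," *Ann. Statist.*, vol. 49, 2021.

[4] D. Chen, R. Hore and R. F. Barber, "Local permutation tests for conditional independence: An adaptive binning perspective," arXiv:2607.20751, 2026.

[5] R. Hore, J. A. Soloff, R. F. Barber and R. J. Samworth, "Testing conditional independence under isotonicity," arXiv:2501.06133, 2025.

[6] J. M. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen and A. van der Vaart, "Minimax estimation of a functional on a structured high-dimensional model," *Ann. Statist.*, vol. 45, 2017.

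[7] J. Robins and A. van der Vaart, "Adaptive nonparametric confidence sets," *Ann. Statist.*, vol. 34, 2006.

[8] I. Diakonikolas, D. M. Kane and V. Nikishkin, "Optimal algorithms and lower bounds for testing closeness of structured distributions," *FOCS*, 2015, arXiv:1508.05538.

[9] S. Chatterjee, "A new coefficient of correlation," *J. Amer. Statist. Assoc.*, vol. 116, 2021.

[10] B. Bhattacharya and G. Valiant, "Testing closeness with unequal sized samples," *NeurIPS*, 2015.

[11] P. Diaconis, J. Fulman and S. Holmes, "Analysis of casino shelf shuffling machines," *Ann. Appl. Probab.*, vol. 23, 2013.

[12] R. Chen and A. Ottolini, "Cutoff in total variation for the shelf shuffle," arXiv:2410.17345, 2024.

[13] N. Gravin, E. Sun and Z. G. Tang, "Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity," *FOCS*, 2023.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
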